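\documentclass{article}
\usepackage[american]{babel}
\usepackage{mathtools,amsfonts,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Convergence Proof for Decentralized Langevin Dynamics over a Directed Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that each hold one term of a potential can sample from its Gibbs distribution by alternating local Langevin steps with push-sum communication, even when their links are one-way and change over time. Kolesov and Kungurtsev gave a Wasserstein convergence rate for this method with strongly convex local potentials. We give a short, self-contained proof of their theorem. It needs no uniform bound on the iterates or gradients, no stochastic calculus, and no earlier convergence result for push-sum or Langevin methods. It also gives a stronger conclusion. With their step sizes $\alpha(0)/(1+t)$ and convexity constant $\mu$, the error is $O(t^{-\mu\alpha(0)})$, both for the network average and for each agent, and this exponent is best possible.
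\end{abstract}

\section{Introduction}

When a data set is split among $m$ machines, the negative log-posterior is a sum of terms, each known to only one machine. Without a central server, the machines must produce a sample by exchanging messages with their neighbors. On a \emph{directed} network a machine may be unable to answer the machines it hears from, and on a \emph{time-varying} network its neighbors change from one round to the next.

The task is thus to sample from the probability measure $\pi$ on $\R^d$ given by
\[
\pi(dx)\propto e^{-U(x)}\,dx,\qquad U=\sum_{i=1}^m U_i,
\]
where agent $i$ can evaluate only noisy gradients of $U_i$. Kolesov and Kungurtsev~\cite{KK} proposed a push-sum Langevin algorithm for this task, and their main result \cite[Theorem 4.7]{KK} bounds its error in Wasserstein distance.

We reprove that result. The main simplification comes from the scaling of a Langevin step. The gradient is multiplied by a step size of order $1/t$, while the injected noise has order $t^{-1/2}$. The iterates could therefore grow like $\sqrt t$ without the gradients disturbing consensus more than the noise already does. A growth bound of that size follows from the triangle inequality, and it replaces the whole stability analysis. Once consensus is known, we subtract the average iterate from a sequence with law exactly $\pi$ and obtain a single linear recursion.

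The potentials are subject to the following condition.

\begin{assumption}\label{as:U}
There are constants $0<\mu\le L$ such that every $U_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.
\end{assumption}

The function $U/m$ then has the same two constants, and $\pi$ has a finite second moment. The additional requirement in~\cite{KK} that $\nabla U$ be $L$-Lipschitz will not be needed.

\section{Background}

\subsection{The network structure}

The agents are $1,\dots,m$. At time $t=0,1,\dots$ they communicate along a deterministic set $\mathcal E(t)$ of directed edges, where $(j,i)\in\mathcal E(t)$ means that $j$ sends to $i$. Every loop $(i,i)$ is included. With $d_j(t)$ the out-degree of $j$, the mixing matrix is
\[
A_{ij}(t)=\begin{cases}1/d_j(t)&\text{if }(j,i)\in\mathcal E(t),\\0&\text{otherwise.}\end{cases}
\]
Its columns sum to one, its diagonal is positive, and its nonzero entries are at least $1/m$. As in~\cite{KK,NO15}, the graphs are $B$-strongly-connected.

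\begin{assumption}\label{as:G}
There is an integer $B\ge1$ such that, for every $k\ge0$, the edges in $\mathcal E(kB)\cup\dots\cup\mathcal E((k+1)B-1)$ form a strongly connected graph.
\end{assumption}

\subsection{Elements of convexity and Hamiltonian dynamics}

We use two textbook facts. Their justification under our regularity assumption is recalled at the end of the Appendix.
\begin{itemize}
\item[(F1)] If $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient and $0<h\le1/L$, then $x\mapsto x-h\nabla f(x)$ is $(1-\mu h)$-Lipschitz.
\item[(F2)] Let $x''=-\nabla U(x)$. If $(x(0),x'(0))$ has law $\pi\otimes\mathcal N(0,I_d)$, then so does $(x(r),x'(r))$ for every $r\ge0$.
\end{itemize}

\subsection{Previous Work}

Push-sum is due to Kempe, Dobra and Gehrke~\cite{KDG}. Nedi\'c and Olshevsky analyzed its use for optimization on time-varying directed graphs in~\cite{NO15,NO16}. Decentralized Langevin methods on fixed undirected graphs were studied in~\cite{Ku,GGHZ,PBGG}. The paper~\cite{BGKZZ} treats a different algorithm, with gradient tracking, on time-varying undirected graphs.

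The only earlier proof we know of the theorem considered here is the one in~\cite{KK}. It bounds the expected gradients by a level-set argument adapted from~\cite{NO16}. It then invokes the perturbed push-sum estimates of~\cite{NO16}, the diffusion-based bound for inexact Langevin steps in \cite[Proposition 2]{DK}, and a lemma on recursions from~\cite{Po}. Two of its steps need more than is supplied there. Its Corollary 4.4.1 infers a consensus rate at each time from a bound on a running sum. Its Lemma 4.5 uses a first moment of the consensus error, whereas~\cite{DK} assumes a mean-square bound. Lemma~\ref{lem:cons} below gives a mean-square bound at each time directly.

Several of our devices are borrowed. Lemma~\ref{lem:mix} is standard~\cite{NO15}, and we exploit it by Doeblin's classical subtraction argument. Contractivity of the gradient-push map on a fixed graph is used in~\cite{CCK}. Coupling with a stationary process is the usual route to Wasserstein bounds~\cite{DM,DK}. Neal~\cite{Ne} explains that a Langevin step is one leapfrog step of Hamiltonian Monte Carlo, and comparisons with the exact Hamiltonian chain appear in~\cite{DE,CCNW}. Adding the future noise to an iterate is the perturbed state method of stochastic approximation~\cite{KY}. Our contribution is the observation that $O(\sqrt t)$ growth suffices, and the short proof that results from combining it with these devices.

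\subsection{Probability Distances}

We write $|x|$ for the Euclidean norm and $\|v\|=(\E|v|^2)^{1/2}$ for a random vector $v$ in $\R^d$. The distance $W_2(\nu,\nu')$ is the infimum of $\|v-v'\|$ over all pairs with $v\sim\nu$ and $v'\sim\nu'$.

For a stack $v=(v_1,\dots,v_m)$ of random vectors, put
\[
\|v\|=\sum_{i=1}^m\|v_i\|,\qquad \bar v=\frac1m\sum_{i=1}^m v_i .
\]
A deterministic $m\times m$ matrix acts by $(Pv)_i=\sum_jP_{ij}v_j$. By the triangle inequality,
\begin{equation}\label{eq:col}
\|Pv\|\le\theta\|v\|\quad\text{if $P$ has nonnegative entries and column sums $\theta$.}
\end{equation}
For random vectors and stacks, $v(t)=O(t^p)$ means $\|v(t)\|\le Ct^p$ for all large $t$. Constants may depend on the data of the problem, but never on $t$.

\section{Algorithm}\label{s:alg}

Fix $\alpha(0)>0$ and let $\alpha(t)=\alpha(0)/(1+t)$. Agent $i$ holds vectors $X_i,Z_i\in\R^d$ and a scalar weight $Y_i$. The algorithm of~\cite{KK} starts from $X_i(0)=0$ and $Y_i(0)=1$ and iterates
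\begin{equation}\label{eq:alg}
\left\{
\begin{aligned}
Y(t+1)&=A(t)Y(t),\\
Z_i(t+1)&=(A(t)X(t))_i\,/\,Y_i(t+1),\\
X_i(t+1)&=(A(t)X(t))_i-\alpha(t+1)\nabla U_i(Z_i(t+1))\\
&\qquad+\sqrt2\,\alpha(t+1)\,\xi_i(t+1)+\sqrt{2\alpha(t+1)}\,R_i(t+1).
\end{aligned}
\right.
\end{equation}
Here $R_i$ is the injected Gaussian noise, and $\xi_i$ is an unbiased gradient error of bounded variance. We spell out the usual meaning of these terms.

\begin{assumption}\label{as:N}
The vectors $R_i(t)$, for $1\le i\le m$ and $t\ge1$, are independent with law $\mathcal N(0,I_d)$. Each $\xi_i(t+1)$ has conditional mean zero given all $\xi_j(k),R_j(k)$ with $k\le t$, and $\|\xi_i(t+1)\|\le\sigma$ for a constant $\sigma$.
\end{assumption}

\section{Theoretical Results}

Assumptions~\ref{as:U}, \ref{as:G} and~\ref{as:N} are in force throughout. Four lemmas lead to the theorem, and all proofs are in the Appendix. The first lemma concerns the network alone.

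\begin{lemma}\label{lem:mix}
Let $N=mB$ and $\delta=m^{-N}$. For every $t\ge0$, all entries of $\Phi(t)=A(t+N-1)\cdots A(t)$ are at least $\delta$. Moreover, $\sum_iY_i(t)=m$ and $\delta\le Y_i(t)\le m$.
\end{lemma}

Next comes the crude growth bound. It already shows that the algorithm is a small perturbation of pure mixing.

\begin{lemma}\label{lem:growth}
We have $X(t)=O(t^{1/2})$, and consequently
\begin{equation}\label{eq:pert}
X(t+1)=A(t)X(t)+O(t^{-1/2}).
\end{equation}
\end{lemma}

Mixing keeps these perturbations from accumulating in the disagreement between agents.

\begin{lemma}\label{lem:cons}
For every $i$, we have $Z_i(t+1)=\bar X(t)+O(t^{-1/2})$.
\end{lemma}

The average therefore nearly follows a centralized Langevin iteration, whose gradient step is
\[
T_t(x)=x-\frac{\alpha(t+1)}m\nabla U(x).
\]
A sequence of exact samples from $\pi$ nearly follows it as well.

\begin{lemma}\label{lem:stat}
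On an extension of the probability space there are random vectors $V(t)$, each with law $\pi$, such that
\begin{equation}\label{eq:V}
V(t+1)=T_t(V(t))+\sqrt{2\alpha(t+1)}\,\bar R(t+1)+O(t^{-3/2}).
\end{equation}
\end{lemma}

Comparing the two sequences gives the main result. Denote the law of $\bar X(t)$ by $\bar\nu_t$.

\begin{theorem}\label{th:main}
For any $\alpha(0)>0$, with $c=\mu\alpha(0)$,
\begin{equation}\label{eq:rate}
W_2(\bar\nu_t,\pi)=
\begin{cases}
O(t^{-c})&\text{if }c<1/2,\\
O(t^{-1/2}\log t)&\text{if }c=1/2,\\
O(t^{-1/2})&\text{if }c>1/2,
\end{cases}
\end{equation}
and the same holds for the law of each $Z_i(t)$.

In particular, suppose that $\alpha(0)\le\min\{\frac1{2L},\frac{\mu}{4L^2}\}$ and $\gamma>1/2-\mu\alpha(0)$. Then, for any $C_\gamma\ge0$,
\begin{equation}\label{eq:KK}
W_2(\bar\nu_{t+1},\pi)\le\frac{(C_\gamma m+1.65)Ld^{1/2}}{(\mu\alpha(0)-1/2+\gamma)(1+t)^{1/2-\gamma}}+\beta_t
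\end{equation}
with $\beta_t=o\big((1+t)^{-(1/2-\gamma)}\big)$.
\end{theorem}

Inequality~\eqref{eq:KK} is \cite[Theorem 4.7]{KK}, where $C_\gamma$ is an unspecified positive consensus constant. The condition $\gamma>1/2-\mu\alpha(0)$ is implicit there: it is a hypothesis of the recursion lemma used in that proof, and the theorem is quoted with this range in \cite[Section 1.1]{BGKZZ}. It cannot be dropped. At equality the denominator in~\eqref{eq:KK} vanishes, and for smaller $\gamma$ the right side is eventually negative.

\section{A Gaussian Example}

An exact computation shows that the exponent $c$ cannot be improved when $c<1/2$, a range that includes all step sizes allowed in~\cite{KK}. Take a fixed directed cycle and $U_i(x)=\frac\mu2|x-b|^2$ with $b\ne0$. With $L=m\mu$, these potentials also meet the additional requirement of~\cite{KK}.

The mixing matrix is doubly stochastic, so $Y_i(t)=1$ and $\bar Z(t+1)=\bar X(t)$. Averaging~\eqref{eq:alg} gives
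\[
\E\bar X(t+1)-b=\Big(1-\frac c{t+2}\Big)\big(\E\bar X(t)-b\big).
\]
The mean of $\pi$ is $b$, and $W_2$ is at least the distance between the means. By Bernoulli's inequality,
\[
W_2(\bar\nu_t,\pi)\ge|b|\prod_{k=2}^{t+1}\Big(1-\frac ck\Big)\ge|b|\prod_{k=2}^{t+1}\Big(1-\frac1k\Big)^c=\frac{|b|}{(t+1)^c}.
\]

\section{Conclusion}

The convergence theorem of~\cite{KK} follows from a crude growth bound, a contraction on zero-sum stacks, and a Taylor expansion along a Hamiltonian trajectory. The argument removes the upper bound on $\alpha(0)$ and attains the exact exponent for the original step sizes. Like the original theorem, the result is asymptotic in $t$. We have not tried to optimize the dependence of the constants on the network or the dimension.

\section{Appendix: Proofs of Theoretical Results}

In a step from time $t$ to time $t+1$ we abbreviate $a=\alpha(t+1)=\alpha(0)/(t+2)$.

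\begin{proof}[Proof of Lemma~\ref{lem:mix}]
Apply $A(t),A(t+1),\dots$ in turn to a coordinate vector. Its support never shrinks, because the diagonals are positive. Unless the support is already full, it grows during each block of times $kB,\dots,(k+1)B-1$, because some edge of that block leaves it. Any $N$ consecutive times contain $m-1$ whole blocks. Hence every entry of $\Phi(t)$ is positive, and so is at least $m^{-N}$.

Column stochasticity gives $\sum_iY_i(t)=m$. For $t<N$, the diagonal entries give $Y_i(t)\ge m^{-t}\ge\delta$. For $t\ge N$, the identity $Y(t)=\Phi(t-N)Y(t-N)$ gives $Y_i(t)\ge m\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
The gradients are Lipschitz, so all iterates are square integrable by induction. Let $t$ be so large that $a\le\delta/L$, and write $y=Y_i(t+1)$ and $z=Z_i(t+1)$. The two noise terms in~\eqref{eq:alg} are $O(t^{-1/2})$, so
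\[
X_i(t+1)=y\Big(z-\frac ay\nabla U_i(z)\Big)+O(t^{-1/2}).
\]
Since $a/y\le1/L$, (F1) applied to the points $z$ and $0$ bounds the length of the first term by $|yz|+a|\nabla U_i(0)|$. Now $yz=(A(t)X(t))_i$. Taking norms, summing over $i$ and using~\eqref{eq:col}, we get
\[
\|X(t+1)\|\le\|X(t)\|+O(t^{-1/2}).
\]
Hence $X(t)=O(t^{1/2})$. It follows that $\|z\|\le\|X(t)\|/\delta=O(t^{1/2})$, and so $a\nabla U_i(z)=O(t^{-1/2})$. Substituting this in~\eqref{eq:alg} gives~\eqref{eq:pert}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cons}]
Put $Q_i(t)=X_i(t)-Y_i(t)\bar X(t)$, so that $\sum_iQ_i(t)=0$. Averaging~\eqref{eq:pert} gives $\bar X(t+1)=\bar X(t)+O(t^{-1/2})$. Together with~\eqref{eq:pert} and $Y(t+1)=A(t)Y(t)$, this yields $Q(t+1)=A(t)Q(t)+O(t^{-1/2})$.

Let $J$ be the all-ones matrix. Iterating $N$ times and using $JQ(t)=0$, we obtain
\[
Q(t+N)=(\Phi(t)-\delta J)\,Q(t)+O(t^{-1/2}).
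\]
By Lemma~\ref{lem:mix}, this matrix is nonnegative with column sums $\theta=1-m\delta<1$. By~\eqref{eq:col}, the numbers $u_t=\sqrt t\,\|Q(t)\|$ satisfy, for some $C$ and all large $t$,
\[
u_{t+N}\le\sqrt{1+N/t}\,(\theta u_t+C)\le\frac{1+\theta}2\,u_t+2C .
\]
They are therefore bounded. Since $Y_i(t+1)\ge\delta$, we conclude that
\[
Z_i(t+1)-\bar X(t)=\frac{(A(t)Q(t))_i}{Y_i(t+1)}=O(t^{-1/2}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stat}]
Draw $V(0)\sim\pi$ independently of the algorithm. Given $V(t)$, solve
\[
x''=-\nabla U(x),\qquad x(0)=V(t),\qquad x'(0)=\sqrt m\,\bar R(t+1),
\]
and set $V(t+1)=x(s)$, where $s=\sqrt{2a/m}$. The initial velocity is standard Gaussian. It is independent of $V(t)$, which is a function of $V(0),R(1),\dots,R(t)$. By induction and (F2), $V(t+1)\sim\pi$ and $\|x'(r)\|=\sqrt d$ for all $r\ge0$. In particular, $\|x(r)-x(0)\|\le r\sqrt d$. Taylor's formula reads
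\[
x(s)=x(0)-\frac{s^2}2\nabla U(x(0))+s\,x'(0)-\int_0^s(s-r)\big[\nabla U(x(r))-\nabla U(x(0))\big]dr .
\]
The first three terms add up to $T_t(V(t))+\sqrt{2a}\,\bar R(t+1)$. As $\nabla U$ is $mL$-Lipschitz, the integral has norm at most $mL\sqrt d\,s^3/6=O(t^{-3/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Add all future gradient errors to the average:
\[
S(t)=\bar X(t)+\sqrt2\sum_{k>t}\alpha(k)\,\bar\xi(k).
\]
By Assumption~\ref{as:N} the terms of the series are orthogonal. It therefore converges in mean square, and $\|S(t)-\bar X(t)\|^2\le2\sigma^2\sum_{k>t}\alpha(k)^2=O(1/t)$. With Lemma~\ref{lem:cons}, this gives
\begin{equation}\label{eq:close}
\bar X(t)=S(t)+O(t^{-1/2}),\qquad Z_i(t+1)=S(t)+O(t^{-1/2}).
\end{equation}
Average~\eqref{eq:alg} over $i$. The mixing matrix preserves averages, and the term containing $\bar\xi(t+1)$ is already part of $S(t)$. Thus
\begin{align*}
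S(t+1)&=S(t)-\frac am\sum_{i=1}^m\nabla U_i(Z_i(t+1))+\sqrt{2a}\,\bar R(t+1)\\
&=T_t(S(t))+\sqrt{2a}\,\bar R(t+1)+O(t^{-3/2}),
\end{align*}
where the second line uses~\eqref{eq:close} and the Lipschitz bound on $\nabla U_i$.

Subtract~\eqref{eq:V}, so that the Gaussian terms cancel. For large $t$, (F1) applied to $U/m$ shows that $T_t$ is $(1-\mu a)$-Lipschitz. This is a pointwise bound, so it does not matter that $S(t)$ depends on the future. The finite numbers $e_t=\|S(t)-V(t)\|$ therefore satisfy
\[
e_{t+1}\le\Big(1-\frac c{t+2}\Big)e_t+O(t^{-3/2}).
\]
Since $1-\frac c{t+2}\le\exp\big(-\frac c{t+2}\big)\le\big(\frac{t+2}{t+3}\big)^c$, we get
\[
(t+3)^ce_{t+1}\le(t+2)^ce_t+O(t^{c-3/2}).
\]
Summing gives $e_t=O\big(t^{-c}\sum_{k=1}^tk^{c-3/2}\big)$, which is the rate in~\eqref{eq:rate}. By~\eqref{eq:close}, both $\bar X(t)$ and $Z_i(t+1)$ are within $e_t+O(t^{-1/2})$ of $V(t)\sim\pi$ in the norm $\|\cdot\|$. This proves~\eqref{eq:rate} for the average and for each agent.

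Finally, if $\alpha(0)\le\mu/(4L^2)$ then $c\le1/4$. For $1/2-\gamma<c$ we then have
\[
W_2(\bar\nu_{t+1},\pi)=O(t^{-c})=o\big((1+t)^{-(1/2-\gamma)}\big).
\]
The first term on the right of~\eqref{eq:KK} is positive, so~\eqref{eq:KK} follows.
\end{proof}

\paragraph{On (F1) and (F2).}
For smooth $f$, the symmetric Jacobian $I-h\nabla^2f$ has spectrum in $[0,1-\mu h]$, which gives (F1). The field $(x,v)\mapsto(v,-\nabla U(x))$ is Lipschitz, so its flow exists for all time. For smooth $U$, the flow conserves the energy $U(x)+|v|^2/2$, and it conserves volume because the field has zero divergence. It thus preserves the density $e^{-U(x)-|v|^2/2}$, which is (F2).

In general, convolve $f$ or $U$ with a centered Gaussian whose variance tends to zero. The convexity and Lipschitz constants are preserved, and the functions and their gradients converge uniformly on $\R^d$. So (F1) passes to the limit. The flows converge pointwise by Gronwall's inequality, and their invariant measures converge in total variation. Testing against bounded continuous functions shows that (F2) passes to the limit too.

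\end{document}
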